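# An Asymptotically Sharp Lower Bound for Gradient Steps with Individual Trust Regions in Many-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Yuan's trust region algorithm for Nash equilibrium problems, every player has a radius of its own. We determine what this freedom is worth in the worst case when there are many players and each moves along its own partial gradient, as happens with Cauchy steps or scalar model Hessians. For unconstrained strongly monotone problems with condition number $\kappa\ge2$, one common step length reduces the error by the factor $\sigma=\sqrt{1-\kappa^{-2}}$ per iteration. For every even $N\ge4$ and every horizon $K$, we construct a high-dimensional quadratic $N$-player problem on which the relative error after $k\le K$ iterations is at least $(\sigma N^{-44/N})^k$ for all real step lengths. They may depend on the player and the iteration, and may be chosen with full knowledge of the problem. A second problem, with $N>3\kappa$ and size polynomial in $N$, gives a similar bound at all iterations for exact Hessians and exact subproblem solutions, provided that no step goes more than halfway to a best response. The proofs rest on a determinant inequality for a symmetric matrix plus a random skew-symmetric orthogonal matrix.

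**Keywords:** Nash equilibrium, trust region, lower bound, step length, random matrix

**AMS Subject Classification:** 65K05, 90C60, 91A10, 60B20

## 1 Introduction

In a Nash equilibrium problem, player $v\in\{1,\dots,N\}$ chooses a block $x_v\in\mathbb R^{n_v}$ of a vector $x$ and seeks a small value of a utility function $u_v(x)$. An equilibrium is a point at which no player can do better by changing its own block. We consider unconstrained problems and write

$$g_v(x)=\frac{\partial u_v(x)}{\partial x_v},\qquad g=(g_1,\dots,g_N).\tag{1.1}$$

Yuan [11] proposed a Jacobi-type trust region method for such problems. Each player has a separate model, acceptance test and radius. In the unconstrained case the radius is

$$\Delta_{v,k}=\frac{\|g_v(x^{(k)})\|}{\tau_v+t_{v,k}},\qquad \tau_v>0,\quad t_{v,k}\ge0,\tag{1.2}$$

and a common merit function governs the changes of $t_{v,k}$. His convergence theorem assumes a uniformly positive definite Jacobian, after scaling, and gives no rate. We ask how fast the method could become if its radii were chosen in the best possible way. With Cauchy steps, this is a question about individual step lengths along the directions $-g_v$.

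Let $\kappa$ be the ratio of the Lipschitz constant of $g$ to its modulus of strong monotonicity. A common constant step length gives the classical contraction factor $\sigma=\sqrt{1-\kappa^{-2}}$, and hence about $2\kappa^2\log(1/\varepsilon)$ iterations for relative accuracy $\varepsilon$; see [2, Chapter 12]. The order $\kappa^2$ is known to be sharp for constant step lengths, whether common [1] or different for two players [7].

Step lengths that depend on both the player and the iteration can do much better. For strongly convex-concave two-player zero-sum problems, alternation reduces the order to $\kappa$ locally [12] and to $\kappa^{3/2}$ globally [7]. Shugart and Altschuler [9] reach the order $\kappa$ globally by sometimes using negative step lengths. They point out that their method needs the block structure of a game, which a general monotone operator lacks. An $N$-player problem has this structure, so one may hope for a similar gain. Lower bounds for general first-order methods, such as those in [5], cannot exclude it, because the extragradient method already attains the order $\kappa$. Recent lower bounds for step length schedules, such as [8], concern the minimization of one function.

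We prove that the gain disappears when there are many players, even in the leading constant. If $\kappa\to\infty$ and $N/(\kappa^2\log\kappa)\to\infty$, the worst-case number of iterations under the best individual step lengths is

$$(2+o(1))\,\kappa^2\log(1/\varepsilon),\tag{1.3}$$

uniformly for $\varepsilon\le1/2$. The worst case is taken over all dimensions $n_v$, but the number of players does not depend on $\varepsilon$. The hard problem is fixed before the step lengths are chosen, so every adaptive or randomized rule is covered. We know of no earlier lower bound of order greater than $\kappa$ for arbitrary individual step lengths.

Our starting point is an elementary observation, recorded in [9]: for $\min_x\max_y xy$, nonnegative step lengths give an iteration matrix with determinant at least one. For two players, negative step lengths remove this obstruction. We show that it persists, on average, for a random interaction among many players. Three tools come from random matrix theory:

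- integration by parts for Haar measure, as in [3];
- following a regularized log-determinant while the regularization varies, as in Hall and Ho's study [4] of a related infinite-dimensional model;
- control of small singular values by added noise, as in [10].

The finite-dimensional inequalities that we need are proved here.

Section 2 describes the class of algorithms and reduces the question to one about matrices. Section 3 proves the determinant inequality, and Section 4 derives the lower bounds. Section 5 discusses their scope.

## 2 Trust Region Steps with Individual Radii

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Singular values are ordered as $s_1\ge s_2\ge\cdots$. We fix

$$\kappa\ge2,\qquad \mu=1/\kappa,\qquad \sigma=\sqrt{1-\mu^2}\ \ge\ \sqrt3/2 .\tag{2.1}$$

**Definition 2.1.** *The class $\mathcal G(N,\kappa)$ consists of the unconstrained $N$-player problems, of any dimensions, with continuously differentiable utility functions such that for all $x,y$,*

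$$(x-y)^T(g(x)-g(y))\ge\mu\|x-y\|^2,\qquad \|g(x)-g(y)\|\le\|x-y\|.\tag{2.2}$$

Taking the Lipschitz constant to be one is only a scaling. Each such problem has a unique equilibrium $x^*$, the zero of $g$. Our examples are quadratic and have $x^*=0$. They satisfy the Jacobian condition of [11, Corollary 3.2]. (We read the residual $F$ of [11] as $g$, which is the sign used in equation (3.34) of its proof.)

At iteration $k$, let $g_{v,k}=g_v(x^{(k)})$. The subproblem of player $v$ is

$$\min\ g_{v,k}^Td+\tfrac12d^TB_{v,k}d\qquad\text{s.t.}\quad\|d\|\le\Delta_{v,k}.\tag{2.3}$$

Its Cauchy step is a nonnegative multiple of $-g_{v,k}$ for every $B_{v,k}$. The same holds for the exact solution when $B_{v,k}$ is a nonnegative multiple of $I$, with the zero step taken if $g_{v,k}=0$. A rejected step is the zero multiple. These versions of Yuan's method therefore belong to the following scheme, whatever radii, acceptance tests and merit function they use.

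**Algorithm 2.1.** *(Individual step lengths)*

*Step 1. Given $x^{(0)}$, set $k:=0$.*

*Step 2. Choose real numbers $h_{1,k},\dots,h_{N,k}$ in any way.*

*Step 3. Set $x_v^{(k+1)}=x_v^{(k)}-h_{v,k}\,g_{v,k}$ for all $v$. Increase $k$ by one and return to Step 2.*

The radii (1.2) give $0\le h_{v,k}\le1/\tau_v$. We first recall the classical upper bound.

**Lemma 2.1.** *For a problem in $\mathcal G(N,\kappa)$, the choice $h_{v,k}=\mu$ gives $\|x^{(k)}-x^*\|\le\sigma^k\|x^{(0)}-x^*\|$.*

**Proof.** By (2.2), $\|x-\mu g(x)-x^*\|^2\le(1-2\mu^2+\mu^2)\|x-x^*\|^2$. □

These are the Cauchy steps for $\Delta_{v,k}=\mu\|g_{v,k}\|$ whenever $\|B_{v,k}\|\le1$.

Call $A\in\mathbb R^{N\times N}$ *admissible* if $\|A\|\le1$ and $y^TAy\ge\mu\|y\|^2$ for all $y$. Put

$$D_k=\operatorname{Diag}(h_{1,k},\dots,h_{N,k}),\qquad P_k(A)=(I-D_{k-1}A)\cdots(I-D_0A).\tag{2.4}$$

The next construction forces one sequence of step lengths to serve many matrices and all starting directions at once.

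**Lemma 2.2.** *Let $A$ be a random admissible matrix taking $p$ values. There is a quadratic problem in $\mathcal G(N,\kappa)$ with $n_v=pN$ and $x^*=0$, and a unit vector $x^{(0)}$, such that every run of Algorithm 2.1 satisfies*

$$\|x^{(k)}\|^2=\frac1N\,\mathbb E\|P_k(A)\|_F^2\qquad(k\ge0).\tag{2.5}$$

**Proof.** Let $A$ take the value $A_j$ with probability $\pi_j$. The variable $x$ is a list of $N\times N$ matrices $X_1,\dots,X_p$. Player $v$ controls the $v$-th row $X_{j,v}$ of each, and

$$u_v(x)=\sum_{j=1}^p\Big[\tfrac12(A_j)_{vv}\|X_{j,v}\|^2+\sum_{w\ne v}(A_j)_{vw}\langle X_{j,v},X_{j,w}\rangle\Big].\tag{2.6}$$

Then $g(x)=(A_1X_1,\dots,A_pX_p)$, so (2.2) holds. Start from $X_j=\sqrt{\pi_j/N}\,I$. After $k$ iterations $X_j=\sqrt{\pi_j/N}\,P_k(A_j)$, which gives (2.5). □

The problem (2.6) is deterministic. However a run selects $D_0,D_1,\dots$, these matrices are constants inside the expectation in (2.5).

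For short nonnegative steps, the same idea yields a small explicit example. It is not needed later, but it shows the role of determinants.

**Proposition 2.1.** *For every $N\ge2$ there is a quadratic problem in $\mathcal G(N,\kappa)$ with $n_v=2(N-1)$ and $x^*=0$, and a point $x^{(0)}\ne0$, such that every run with $0\le h_{v,k}\le1$ satisfies*

$$\|x^{(k)}\|\ge\exp\Big(-\frac{8k}{\kappa\min(N,\kappa)}\Big)\|x^{(0)}\|\qquad(k\ge0).$$

**Proof.** Give each pair of players a $2\times2$ matrix variable, one row for each player, and start it at $I$. Define the utilities as in (2.6), using $\begin{pmatrix}\mu&\sigma\\-\sigma&\mu\end{pmatrix}$ for every pair. Step lengths $a,b\in[0,1]$ multiply the determinant of the variable by

$$(1-\mu a)(1-\mu b)+\sigma^2ab\ \ge\ (1-\mu a)(1-\mu b)(1+\tfrac34ab)\ \ge\ e^{-2\mu(a+b)+ab/2}.$$

Let $\bar h$ be the mean step length in one iteration, and average the last exponent over all pairs. If $\bar h\le2/N$, the average is at least $-8\mu/N$. Otherwise the mean of $ab$ is at least $(N\bar h^2-\bar h)/(N-1)\ge\bar h^2/2$, and the average is at least $-4\mu\bar h+\bar h^2/4\ge-16\mu^2$. The result follows from $\|X\|_F^2\ge2|\det X|$ and Jensen's inequality. □

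To allow long or negative steps, and to obtain the exact constant, we let all the players interact in each matrix.

## 3 A Determinant Inequality

From now on $N\ge4$ is even. Let $S=QS_0Q^T$, where $S_0$ is a fixed skew-symmetric orthogonal matrix of order $N$ and $Q$ is a Haar-distributed orthogonal matrix. Thus $S^T=-S$ and $S^2=-I$.

For a fixed symmetric matrix $T$ and $\eta>0$, define

$$M=T+S,\qquad R=(M^TM+\eta^2I)^{-1},\qquad \hat R=(MM^T+\eta^2I)^{-1},\qquad G=RM^T,\tag{3.1}$$

and

$$a=\mathbb E\operatorname{tr}(GS),\qquad \nu=\eta^2\,\mathbb E\operatorname{tr}R.\tag{3.2}$$

The number $\nu$ is a smoothed count of the singular values of $M$ below $\eta$.

**Lemma 3.1.** *We have*

$$a(N-2-a)\ \ge\ \frac{\nu(\nu-2)}{\eta^2}.\tag{3.3}$$

**Proof.** In all sums below, $W$ runs over the matrices $e_ie_j^T-e_je_i^T$ with $i<j$. Comparing entries shows that, for every square matrix $Y$,

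$$\sum_WWYW=Y^T-(\operatorname{tr}Y)I.\tag{3.4}$$

The curve $S(\theta)=e^{\theta W}Se^{-\theta W}$ has derivatives $S'=WS-SW$ and $S''=W^2S-2WSW+SW^2$ at $\theta=0$. Applying (3.4) to each term of $S''$ and of $S'YS'$ gives

$$\sum_WS''=-2(N-2)S,\qquad \sum_WS'YS'=2\Psi(Y),\tag{3.5}$$

where

$$\Psi(Y)=Y^T-SY^TS-(\operatorname{tr}Y)I-\operatorname{tr}(SY)\,S .$$

Let $f=\frac12\log\det(M^TM+\eta^2I)$. Along the curve, $f'=\operatorname{tr}(GS')$. Since $I-MRM^T=\eta^2\hat R$ and $S'$ is skew-symmetric, we have $G'=-GS'G-\eta^2RS'\hat R$. Hence

$$f''=\operatorname{tr}(GS'')-\operatorname{tr}(GS'GS')-\eta^2\operatorname{tr}(RS'\hat RS').$$

The symmetric matrices $R$ and $\hat R$ have the same eigenvalues, and $\operatorname{tr}(S\hat R)=0$. Therefore (3.5) yields

$$\begin{aligned}\frac12\sum_Wf''={}&-(N-2)\operatorname{tr}(GS)+(\operatorname{tr}GS)^2+(\operatorname{tr}G)^2+\eta^2(\operatorname{tr}R)^2\\&-\|G\|_F^2+\operatorname{tr}(GSG^TS)-\eta^2\operatorname{tr}(R\hat R)+\eta^2\operatorname{tr}(RS\hat RS).\end{aligned}\tag{3.6}$$

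By the Cauchy–Schwarz inequality and the identity $GG^T=R-\eta^2R^2$, the second line is at least

$$-2\|G\|_F^2-2\eta^2\|R\|_F^2=-2\operatorname{tr}R .$$

The law of $S(\theta)$ does not depend on $\theta$, so $\mathbb Ef''=0$. We take expectations in (3.6), discard $(\operatorname{tr}G)^2$, and apply Jensen's inequality to the other two squares. This gives

$$0\ge-(N-2)a+a^2+\frac{\nu^2-2\nu}{\eta^2},$$

which is (3.3). □

The right side of (3.3) is negative when $0<\nu<2$. We avoid this range by adjusting $\eta$ while $T$ is scaled up from zero.

**Lemma 3.2.** *For every symmetric $T$ and every $\eta>0$,*

$$\frac12\,\mathbb E\log\det\big((T+S)^T(T+S)+\eta^2I\big)\ \ge\ \log\frac{N\eta^2}{2}.\tag{3.7}$$

**Proof.** Let $\bar f(r,\eta)$ be the left side of (3.7) with $rT$ in place of $T$, and define $a$ and $\nu$ for $rT$. The function $\bar f$ is smooth for $\eta>0$. Because $\operatorname{tr}(GM)=N-\eta^2\operatorname{tr}R$, we have

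$$\eta\frac{\partial\bar f}{\partial\eta}=\nu,\qquad r\frac{\partial\bar f}{\partial r}=N-\nu-a.\tag{3.8}$$

Fix $\eta_0>0$ with $\eta_0^2\le2/N$, and set

$$\Phi(r)=\min_{\eta\ge\eta_0}\big[\bar f(r,\eta)-2\log\eta\big],\qquad0\le r\le1.\tag{3.9}$$

Since $\bar f\ge N\log\eta$ and $N>2$, the minimizers exist and lie in a compact interval independent of $r$. Thus $\Phi$ is Lipschitz continuous.

At a minimizer, either $\nu=2$, or $\nu>2$ and $\eta=\eta_0$. In both cases (3.3) gives $0\le a\le N-2$. In the first case $N-\nu-a\ge0$ follows at once. In the second case it follows from

$$N(N-2-a)\ \ge\ a(N-2-a)\ \ge\ \frac{2(\nu-2)}{\eta_0^2}\ \ge\ N(\nu-2).$$

Suppose that $\Phi$ is differentiable at $r\in(0,1)$, and let $\eta$ be a minimizer there. The function $\bar f(\cdot,\eta)-2\log\eta$ touches $\Phi$ from above at $r$. So $\Phi'(r)=\partial\bar f/\partial r\ge0$ by (3.8). Consequently

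$$\Phi(1)\ \ge\ \Phi(0)=\min_{\eta\ge\eta_0}\log\frac{(1+\eta^2)^{N/2}}{\eta^2}\ \ge\ \log\frac N2 .$$

As $\eta_0$ may be arbitrarily small, (3.7) holds for every $\eta>0$. □

We shall use these results in the following form. With $s_j=s_j(T+S)$, let

$$\Lambda(T,S)=\sum_{j=1}^N\log\max(s_j,1/N),\qquad m(T,S)=\#\{j:\ s_j\le1/N\}.\tag{3.10}$$

**Lemma 3.3.** *For every symmetric $T$,*

$$\mathbb E\,\Lambda(T,S)\ge-3\log N,\qquad \mathbb E\,m(T,S)\le5.\tag{3.11}$$

*There is also a distribution on $O(N^3\log^3N)$ skew-symmetric orthogonal matrices for which (3.11) holds for all diagonal $T$ with $\|T\|\le N$.*

**Proof.** Take $\eta^2=N^{-3}$ in (3.7). Since $s_j^2+\eta^2\le(1+1/N)\max(s_j,1/N)^2$ and $N\ge4$,

$$\mathbb E\Lambda\ \ge\ -\log(2N^2)-\tfrac12\ \ge\ -3\log N+\tfrac16 .$$

Next take $\eta=1/N$ in (3.3). The left side is at most $N^2/4$, so $\nu(\nu-2)\le1/4$. The function $\tilde m=\sum_j2/(1+N^2s_j^2)$ satisfies $\tilde m\ge m$ and

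$$\mathbb E\tilde m=2\nu\le2+\sqrt5\le5-\tfrac16 .$$

This proves (3.11).

For $\|T\|\le N$, each of $\Lambda$ and $\tilde m$ takes values in an interval of length at most $3N\log N$. Each has Lipschitz constant at most $2N^2$ in $T$. Cover the diagonal matrices with $\|T\|\le N$ by a grid of mesh $1/(100N^2)$, which has at most $(201N^3)^N$ points.

By Hoeffding's inequality and a union bound, some sample of $O(N^3\log^3N)$ copies of $S$ reproduces $\mathbb E\Lambda$ and $\mathbb E\tilde m$ within $1/10$ at every grid point. Moving off the grid changes the sample means by at most $1/50$. Since $1/10+1/50<1/6$, the empirical distribution has the required property. □

## 4 Lower Bounds

The matrix $A=\mu I+\sigma S$ is orthogonal and admissible. For every diagonal $D$,

$$I-DA=(A^T-D)A=-\sigma(T+S)A,\qquad T=(D-\mu I)/\sigma .\tag{4.1}$$

Lemma 3.3 therefore controls all but a few singular values of the iteration matrix. The remaining ones can vanish, for instance when one player takes a best response and the others stay still. A small perturbation of $A$ deals with this.

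**Lemma 4.1.** *There is a random admissible matrix $A$ such that, for every real diagonal $D$,*

$$\mathbb E\log|\det(I-DA)|\ \ge\ N\log\sigma-44\log N.\tag{4.2}$$

**Proof.** Let $\delta=1/N$ and $\omega=1/(4N^3)$. Let $Z$ be independent of $S$, with independent entries uniform on $[-\omega,\omega]$. Then $\|Z\|\le z:=\delta^2/4$. Define

$$C=(\mu+\delta)I-\sigma S+Z,\qquad A=C^{-1}.\tag{4.3}$$

We first check admissibility. The matrix $C-Z$ is $c$ times an orthogonal matrix, where $c^2=1+2\mu\delta+\delta^2$. Thus $1+z\le c\le1+\delta$. Recall that $\mu\le1/2$ and $\delta\le1/4$. For a unit vector $y$ we obtain

$$1\le\|Cy\|^2\le(c+z)^2\le1+\delta+\delta^2+3z\le1+\tfrac32\delta,\tag{4.4}$$

and hence

$$y^TCy\ge\mu+\delta-z\ge\mu+\tfrac34\delta\ge\mu\|Cy\|^2 .$$

So $A$ exists and is admissible. By (4.4), also $\log|\det C|\le3/4$.

Put $Y=C-D$, so that $\det(I-DA)=\det Y/\det C$. Given $S$, the matrix $Y$ is almost surely nonsingular. Fix also all entries of $Z$ except $Z_{ij}$. By Cramer's rule, $(Y^{-1})_{ji}$ is either zero or of the form $1/(Z_{ij}-\xi)$ with a constant $\xi$. Therefore $\mathbb E_Z|(Y^{-1})_{ji}|^{1/2}\le2/\sqrt\omega$. Summing over the entries gives $\mathbb E_Z\|Y^{-1}\|^{1/2}\le2N^2/\sqrt\omega$. Jensen's inequality now shows that

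$$\mathbb E_Z\log\big(\|Y^{-1}\|/N\big)\le\log(16N^6)\le8\log N.\tag{4.5}$$

Next write $Y/\sigma=-(T+S)+Z/\sigma$, where $T=(D-(\mu+\delta)I)/\sigma$ and $\|Z/\sigma\|\le1/(3N^2)$. If $s_j(T+S)>1/N$, then

$$s_j(Y/\sigma)\ge\Big(1-\frac1{3N}\Big)s_j(T+S).$$

For the other $m(T,S)$ indices we use $s_j(Y/\sigma)\ge1/\|Y^{-1}\|$. Since $(1-\frac1{3N})^N\ge\frac23$, it follows that

$$\log|\det Y|\ \ge\ N\log\sigma+\Lambda(T,S)-\log\tfrac32-m(T,S)\log\big(\|Y^{-1}\|/N\big).$$

We average first over $Z$, using (4.5), and then over $S$, using (3.11). The result is

$$\mathbb E\log|\det Y|\ge N\log\sigma-43\log N-\log\tfrac32 .$$

Finally, $\log\frac32+\frac34\le\log N$, which gives (4.2). □

We can now prove the main result.

**Theorem 4.1.** *Let $\kappa\ge2$, let $N\ge4$ be even, and let $K\ge1$. There is a quadratic problem in $\mathcal G(N,\kappa)$ and a point $x^{(0)}\ne x^*$ such that, for all real step lengths, the iterates of Algorithm 2.1 satisfy*

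$$\|x^{(k)}-x^*\|\ \ge\ \Big(\sqrt{1-\kappa^{-2}}\;N^{-44/N}\Big)^k\,\|x^{(0)}-x^*\|,\qquad0\le k\le K.\tag{4.6}$$

**Proof.** Take $A$ from Lemma 4.1, and consider the vector of all monomials of degree at most $2K$ in its entries. The admissible matrices form a compact set. By Carathéodory's theorem, the mean of this vector is a convex combination of its values at finitely many admissible matrices. Apply Lemma 2.2 to that finite distribution.

For all step lengths and all $k\le K$, the function $\|P_k(A)\|_F^2$ is a polynomial of degree at most $2K$ in $A$. So (2.5) also holds with the expectation taken over the original distribution. The arithmetic-geometric mean inequality and Jensen's inequality give

$$\|x^{(k)}\|^2\ \ge\ \mathbb E\,|\det P_k(A)|^{2/N}\ \ge\ \exp\Big(\frac2N\sum_{i=0}^{k-1}\mathbb E\log|\det(I-D_iA)|\Big).$$

Now (4.6) follows from (4.2). □

Let $K^*(N,\kappa,\varepsilon)$ be the least $k$ with the following property: for every problem in $\mathcal G(N,\kappa)$ and every $x^{(0)}$, some choice of step lengths gives $\|x^{(k)}-x^*\|\le\varepsilon\|x^{(0)}-x^*\|$. Theorem 4.1 and Lemma 2.1 bound this number from both sides.

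**Corollary 4.1.** *For $\kappa\ge2$, even $N\ge4$ and $0<\varepsilon\le1/2$,*

$$\frac{\log(1/\varepsilon)}{\log(1/\sigma)+44N^{-1}\log N}\ \le\ K^*(N,\kappa,\varepsilon)\ \le\ \Big\lceil\frac{\log(1/\varepsilon)}{\log(1/\sigma)}\Big\rceil.\tag{4.7}$$

*In particular, $K^*=(2+o(1))\kappa^2\log(1/\varepsilon)$, uniformly in $\varepsilon$, when $\kappa\to\infty$ and $N/(\kappa^2\log\kappa)\to\infty$.*

The problem of Theorem 4.1 depends on $K$. Moreover, the Hessians $\partial^2u_v/\partial x_v^2$ need not be scalar, so the theorem does not cover exact solutions of (2.3) with exact Hessians. For these we return to the unperturbed matrices in (4.1). Then $\partial^2u_v/\partial x_v^2=\mu I$, and the step $-hg_v$ changes $u_v$ by $-h(1-\mu h/2)\|g_v\|^2$ when the other players stay still. Thus $h=\kappa$ is the best response, and every $h\in[0,2\kappa]$ leaves $u_v$ no larger. We call an iteration *long* if some player uses $h>\kappa/2$.

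**Theorem 4.2.** *Let $\kappa\ge2$ and let $N>3\kappa$ be even. There is a quadratic problem in $\mathcal G(N,\kappa)$ with $\partial^2u_v/\partial x_v^2=\mu I$ and $n_v=O(N^4\log^3N)$, and a point $x^{(0)}\ne x^*$, with the following property. Consider any run of Algorithm 2.1 with step lengths in $[0,2\kappa]$, and any $k\ge1$. If $\ell$ of the first $k$ iterations are long and $5\ell<N$, then*

$$\|x^{(k)}-x^*\|\ \ge\ \sigma^k\big(N^3\kappa^{22\ell}\big)^{-k/(N-5\ell)}\,\|x^{(0)}-x^*\|.\tag{4.8}$$

**Proof.** Let $S$ have the finite distribution of Lemma 3.3, and apply Lemma 2.2 to $A=\mu I+\sigma S$. Since $S$ has zero diagonal, the Hessians are as stated.

Write $M_i=I-D_iA$ and $T_i=(D_i-\mu I)/\sigma$. We have $\|T_i\|\le3\kappa<N$, so (3.11) applies to $T_i$. By (4.1), the singular values of $M_i$ are $\sigma s_j(T_i+S)$. In a singular value decomposition of $M_i$, replace them by $\sigma\max(s_j(T_i+S),1/N)$, and call the result $\tilde M_i$. Then

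$$\mathbb E\log|\det\tilde M_i|\ge N\log\sigma-3\log N,\qquad \mathbb E\operatorname{rank}(\tilde M_i-M_i)\le5,\tag{4.9}$$

and $\|\tilde M_i\|\le1+2\kappa\le\kappa^3$.

We claim that $\tilde M_i=M_i$ if iteration $i$ is not long. In that case

$$M_i=(I-\mu D_i)(I-H^2S),\qquad H=\big(\sigma(I-\mu D_i)^{-1}D_i\big)^{1/2},\qquad \|H\|^2\le\kappa .$$

As $HSH$ is skew-symmetric, $\|(I-HSH)^{-1}\|\le1$. The identity

$$(I-H^2S)^{-1}=I+H(I-HSH)^{-1}HS$$

then gives $\|M_i^{-1}\|\le2(1+\kappa)\le3\kappa<N$. So no singular value is replaced, as claimed.

Let $P=P_k(A)$, $\tilde P=\tilde M_{k-1}\cdots\tilde M_0$ and $r=\operatorname{rank}(\tilde P-P)$. Replacing the factors one at a time shows that $\mathbb Er\le5\ell$. The $r$ largest singular values of $\tilde P$ are at most $\kappa^{3k}$. The others satisfy $s_{j+r}(\tilde P)\le s_j(P)$ by Weyl's inequality. For $\gamma\in(0,1]$, the inequality $\log s^2\le\log\gamma-1+s^2/\gamma$ therefore yields

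$$2\log|\det\tilde P|\ \le\ r\,(6k\log\kappa+1-\log\gamma)+N(\log\gamma-1)+\|P\|_F^2/\gamma.\tag{4.10}$$

Put $y=\|x^{(k)}\|^2=\mathbb E\|P\|_F^2/N$. If $y\ge1$, then (4.8) holds. Otherwise take $\gamma\in(y,1]$ and average (4.10). The coefficient of $r$ is positive, and $1\le2k\log\kappa$. Together with (4.9), this gives

$$2k(N\log\sigma-3\log N)\ \le\ 40k\ell\log\kappa+(N-5\ell)\log\gamma .$$

Since $\sigma^5\ge1/4\ge\kappa^{-2}$, we conclude that

$$\tfrac12\log\gamma\ \ge\ k\log\sigma-\frac{k\,(3\log N+22\ell\log\kappa)}{N-5\ell}.$$

Letting $\gamma$ decrease to $y$ proves (4.8). □

**Corollary 4.2.** *Apply Yuan's algorithm to the problem and starting point of Theorem 4.2, with exact Hessians and exact solutions of (2.3).*

*(a) If the radii have the form (1.2) with all $\tau_v\ge2/\kappa$, then for every rule of updating $t_{v,k}\ge0$ and every $k$,*

$$\|x^{(k)}-x^*\|\ge(\sigma N^{-3/N})^k\,\|x^{(0)}-x^*\|.$$

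*(b) With arbitrary radii, relative accuracy $\varepsilon\le1/2$ requires at least $(2-o(1))\kappa^2\log(1/\varepsilon)$ iterations when $\kappa\to\infty$ and $N/(\kappa^4\log\kappa\,\log(1/\varepsilon))\to\infty$.*

**Proof.** Each step length is either zero or $\min(\Delta_{v,k}/\|g_{v,k}\|,\kappa)$. In case (a), no iteration is long, so (4.8) holds with $\ell=0$. In case (b), let $k\le2\kappa^2\log(1/\varepsilon)$. Since $\ell\le k$, we eventually have $5\ell\le N/2$, and

$$\frac{3\log N+22\ell\log\kappa}{N-5\ell}=o(\kappa^{-2}).$$

The assertion follows from (4.8) and $\log(1/\sigma)=(\frac12+o(1))\kappa^{-2}$. □

On the same problem, the radii $\Delta_{v,k}=\mu\|g_{v,k}\|$ achieve the factor $\sigma$, so both parts are asymptotically sharp. The abstract of [11] announces local superlinear convergence, although the version available to us contains no such theorem. In the setting of part (a), no update of $t_{v,k}$ can provide it.

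## 5 Discussion

We have shown that, with many players, the best individual step lengths have essentially the same worst-case rate as one constant step length. The bounds carry over to Yuan's merit function $\|g(x)\|^2$ with unit weights. Indeed, $\|g(x)\|=\|x\|$ in Theorem 4.2, and $\|x\|^2\le(1+\frac3{2N})\|g(x)\|^2$ in Theorem 4.1 by (4.4). For odd $N$, the bounds for $N-1$ players apply after adding a decoupled player that starts at its optimum.

Taking $\kappa=N$ in Theorem 4.1 gives a monotone problem on which $\|g(x^{(k)})\|\ge c\,\|x^{(0)}-x^*\|$ for all $k\le N/\log N$, with an absolute constant $c>0$. Hence no step length rule has a residual bound for monotone problems that tends to zero at a rate independent of $N$.

The large dimensions serve to defeat adaptive rules. If the step lengths and $k$ are prescribed in advance, one variable per player is enough, because Lemma 4.1 supplies an admissible $A$ with $\|P_k(A)\|\ge|\det P_k(A)|^{1/N}\ge(\sigma N^{-44/N})^k$.

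The restriction on the directions is essential. Our results do not cover exact steps for non-scalar models $B_{v,k}$, extragradient or momentum steps, extrapolation of the iterates, or Newton-type methods such as [6]. With many players, a substantially faster version of Yuan's algorithm needs a change of this kind.

Two questions remain open. One is whether the asymptotic formula (1.3) already holds for $N$ much smaller than $\kappa^2$. Proposition 2.1 shows that $N\ge\kappa$ gives the order $\kappa^2$ for short nonnegative steps. The other is whether the dependence on $\ell$ can be removed from (4.8) when the problem is allowed to depend on the horizon.
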